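# What Can Kernels Learn in r Shots?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A kernel method fixes its features before it sees a label. How much does it gain if it may inspect its own fit, choose new features, and try again?

We answer this exactly for the residual targets $\mathcal H=\mathcal F+\alpha\mathcal G(\mathcal F)$ that Allen-Zhu and Li used to separate ResNet from kernels. Let $\mathcal F$ be bounded by 1 and let $\mathcal G$ be an unknown 1-Lipschitz map. Under every input distribution, $r$ successive kernel regressions come arbitrarily close to the risk

$$\rho_r(\alpha)=\begin{cases}\alpha^2\big/\,U_{r-1}(1/\alpha)^2&\text{if }\alpha\cos\frac{\pi}{2r}<1,\\ \alpha^2-1&\text{otherwise,}\end{cases}$$

where $U_{r-1}$ is the Chebyshev polynomial of the second kind. For $\alpha\le1$ the first values are $\alpha^2$, $\alpha^4/4$ and $\alpha^6/(4-\alpha^2)^2$.

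This value is optimal for every $r$ and every $\alpha$. With $d$ inputs and a large constant number $k$ of outputs, no $r$-round statistical query algorithm of complexity $d^{ck}$ does better, for some $c>0$ independent of $k$. Thus hierarchical learning has a sharp threshold. The optimal risk decays geometrically for $\alpha<1$, equals $1/r^2$ at $\alpha=1$, and stops improving after finitely many rounds for $\alpha>1$. In contrast, if the input distribution is known and $\alpha\le 1$, two rounds give arbitrarily small risk.

# 1 Introduction

Allen-Zhu and Li [2] explained an advantage of neural networks over kernels through targets of the form

$$\mathcal H(x)=\mathcal F(x)+\alpha\,\mathcal G(\mathcal F(x)).\tag{1.1}$$

A kernel can fit the base signal $\mathcal F$, but it misses the composite signal and pays risk $\Omega(\alpha^2)$. A three-layer ResNet feeds its estimate of $\mathcal F$ into a second block. For small $\alpha$, it reaches risk $\widetilde O(\alpha^4)$ under any input distribution. They attribute the gap to the kernel having only one shot at the target.

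Later work has strengthened such separations [3, 4], and several positive results are proved by solving a sequence of convex problems. The algorithm of Wang, Nichani and Lee [21] consists of two kernel regressions on Gaussian inputs. Daniely [6] trains a deep residual network one layer at a time to learn hierarchies of labels. These results show that additional shots help, but they do not determine how much a shot is worth. For instance, is the $\alpha^4$ of [2] a product of polynomially many gradient steps, or is it already what a second kernel regression would give? What would a third give, and what happens when $\alpha$ is not small?

*What is the smallest risk achievable on (1.1), without distributional assumptions, by an efficient learner that consults the data only $r$ times?*

We determine this risk, including its constant, for all $r$ and $\alpha$. To our knowledge the question has not been considered before. Two lines of work come closest.

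The first concerns regression with an unknown monotone link. The Isotron [11, 12] reaches error $O(1/r)$ in $r$ iterations for scalar links. Calibrated least squares [1] reuses its predictions as features. It reaches error $22\kappa^2/r$ when the link is the gradient of a convex function with condition number $\kappa$. Agnostic guarantees appear in [10]. Our algorithm belongs to this family, but the link $z\mapsto z+\alpha\mathcal G(z)$ need not be a gradient, or even monotone.

The second concerns interaction in the statistical query (SQ) model [14]. Kasiviswanathan et al. [13] separate one round from two under the uniform distribution. Daniely and Feldman [7] prove distribution-free lower bounds for algorithms that use the labels in one round. Exact bounds for $r$ steps are known in black-box optimization, for example for fixed-point iterations [19]. Those bounds rely on an oracle that gives only local information, whereas a statistical query can probe the whole distribution.

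**Roadmap.** Sections 2 and 3 describe the results. Sections 4 and 5 fix the model. Sections 6 and 7 give the formal theorems and the ideas behind them. All proofs are in the appendix.

# 2 Positive Result: The Power of Repeated Kernel Regression

Suppose $\mathcal F$ has norm at most $C_{\mathcal F}$ in the space of a known kernel $K$. In shot $t$, our learner runs least squares with the kernel

$$K_t(x,x')=K(x,x')+\mathbb 1\big[\text{each earlier fit, after rounding, agrees on }x\text{ and }x'\big].\tag{2.1}$$

It can be viewed as a network grown layer by layer. Each layer reads the outputs of all earlier layers and has a skip connection from the input features.

**Theorem 1** (repeated kernels, sketched). *For every $\alpha>0$ and every input distribution, $r$ shots of (2.1) reach risk $\rho_r(\alpha)+\varepsilon$. With the other parameters fixed, $O(C_{\mathcal F}^2)$ samples suffice.*

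## 2.1 Our Contributions

**Two Shots Give $\alpha^4$.** For $\alpha\le1$, two convex fits reach risk $\alpha^4/4$, and every further fit multiplies the bound by at most $\alpha^2$. The dependence on $C_{\mathcal F}$ is that of [2], and $\mathcal G$ need not be smooth. It is argued in [2] that a second layer may be unable to repair a frozen first layer. Our learner avoids this obstacle by refitting the skip connection in every shot.

**Three Regimes.** The behavior of $\rho_r$ changes at $\alpha=1$.

| Range | Behavior of $\rho_r(\alpha)$ |
|---|---|
| $\alpha<1$ | asymptotic to $4(1-\alpha^2)\big(\alpha/(1+\sqrt{1-\alpha^2})\big)^{2r}$ as $r\to\infty$ |
| $\alpha=1$ | exactly $1/r^2$ |
| $\alpha>1$ | exactly $\alpha^2-1$ once $r\ge\pi/(2\arccos(1/\alpha))$ |

The learner does not know $\alpha$ and has no momentum parameter. Chebyshev polynomials enter only in the analysis, through the following mechanism.

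> **What One Shot Does**
>
> Suppose the earlier fits approximately determine $\mathcal H-\nu\mathcal F$. After one more regression, they determine $\mathcal H+\nu\mathcal F$ just as accurately. The Lipschitz property of $\mathcal G$ turns this into a better estimate of $\mathcal H-\nu'\mathcal F$, for a smaller $\nu'$.

# 3 Negative Results

## 3.1 Limitation of All r-Round Learners

Could better features beat (2.1)? We allow the learner to estimate any large batch of expectations in each round, and to compute freely between rounds. One round suffices for norm-constrained regression over any bounded feature map of polynomial dimension. It also suffices for a population gradient step, at inverse-polynomial precision, on any polynomial-size network with bounded gradients.

**Theorem 2** (optimality, sketched). *For a large constant $k$ and inputs in $\{\pm1\}^d$, every $r$-round SQ learner of complexity $d^{ck}$ has risk at least $\rho_r(\alpha)-\varepsilon$ on some target (1.1) with linear $\mathcal F$. If $\alpha>1$, risk $\alpha^2-1-\varepsilon$ is unavoidable even with $d^{ck}$ rounds.*

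**Interpretation.** On these instances our algorithm has SQ complexity $O(d^2)$. Hence, for any budget between $d^3$ and $d^{ck}$, the minimax risk is $\rho_r(\alpha)$ up to $\varepsilon$. In this range, extra width cannot replace a round. The threshold $\alpha=1$ is also a worst-case counterpart of an experiment in [2, Section 8.1], where ResNet fails once the composite signal outweighs the base signal.

## 3.2 Limitation with a Single Output

The exact constant uses many outputs, but the exponent does not.

**Theorem 3** (one output, sketched). *For $k=1$ and $\alpha\le1$, every $r$-round SQ learner of complexity $d^C$ has worst-case risk at least $(c\alpha)^{2r}$, where $c>0$ depends only on $C$.*

Here $\alpha$ may depend on $d$. For the choice $\alpha=d^{-0.1}$ in [2] and any fixed $r$, the best risk at polynomial cost is therefore $\Theta(\alpha^{2r})$.

## 3.3 The Role of the Unknown Distribution

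**Theorem 4** (known distribution, sketched). *If $\alpha\le1$, $k$ is constant and the input distribution is known, then two SQ rounds reach any constant risk $\varepsilon>0$.*

So the trade-off in Theorem 2 for $\alpha\le1$ cannot be seen under Gaussian inputs, or under any other fixed distribution.

**Scope.** Our algorithm has an additive cost that is exponential in $kr$, although independent of $d$. Our lower bounds concern SQ learners. They measure $\mathcal G$ by its Lipschitz constant, and we do not claim that the hard maps have small Taylor-series complexity in the sense of [2].

# 4 Notations

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. For a function of $x$, let $\|p\|^2=\mathbb E|p(x)|^2$. The *risk* of $p$ is $\|p-\mathcal H\|^2$. The Chebyshev polynomials of the first and second kind are $T_t$ and $U_t$. Define

$$\nu_1=1,\qquad \nu_{t+1}=\max\Big\{0,\;1-\frac{\alpha^2}{1+\nu_t}\Big\},\qquad \rho_t=\nu_t^2+\alpha^2-1.\tag{4.1}$$

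Lemma A.2 shows that this agrees with the formula in the abstract.

An *$(r,N)$-learner* is a possibly randomized algorithm that runs for $r$ rounds. In each round it submits at most $N$ functions $\varphi(x,y)\in[-1,1]$, chosen from the answers of earlier rounds. An adversarial oracle returns each $\mathbb E\varphi(x,y)$ to within $1/N$. The learner finally outputs an arbitrary function of $x$. We call $N$ its complexity.

We use Kirszbraun's theorem [15]: a 1-Lipschitz map from a subset of $\mathbb R^a$ to $\mathbb R^b$ extends to a 1-Lipschitz map on $\mathbb R^a$.

# 5 Concept Class

Fix a known feature map $\psi$ into $\mathbb R^d$ with $|\psi(x)|\le1$, and numbers $C_{\mathcal F},Y\ge1$.

**Concept 1.** *The target is $\mathcal H=\mathcal F+\alpha\mathcal G(\mathcal F)$, where $\mathcal F(x)=\mathbf W^*\psi(x)\in\mathbb R^k$ with $\|\mathbf W^*\|_F\le C_{\mathcal F}$, and $\mathcal G:\mathbb R^k\to\mathbb R^k$ is 1-Lipschitz. The distribution of $(x,y)$ is arbitrary subject to $|\mathcal F(x)|\le1$ and $|\mathcal H(x)|,|y|\le Y$.*

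Let $\mathsf{OPT}=\|\mathbb E[y\mid x]-\mathcal H\|^2$. In particular, mean-zero label noise does not contribute to $\mathsf{OPT}$.

The sample-based version of our algorithm uses only inner products, so it allows $d=\infty$. With the kernel $\frac{6}{\pi^2}\sum_{i\ge0}\langle x,x'\rangle^i/(i+1)^2$, our class contains Concept 1 of [2]. In their notation $C_{\mathcal F}=O(\sqrt k\,p_{\mathcal F}\mathfrak C_{\mathfrak s}(\mathcal F))$, and our $\alpha$ is their $\alpha\mathfrak L_{\mathcal G}$.

# 6 Overview of Theorem 1

Given $\varepsilon\in(0,1)$, put $\delta=\varepsilon/(4r)$ and $R=Y+1$. Let $\mathcal N$ be a $\delta$-net of the ball of radius $R$ in $\mathbb R^k$, with $|\mathcal N|\le(3R/\delta)^k$. Set $B^2=C_{\mathcal F}^2+R^2|\mathcal N|^{r-1}$.

**Algorithm 1** (repeated kernel regression). For $t=1,\dots,r$:

1. Form $\Phi_t(x)$ by appending to $\psi(x)$ the one-hot encoding of $(\hat p_1(x),\dots,\hat p_{t-1}(x))\in\mathcal N^{t-1}$. For $t=1$ this appends the constant 1.
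2. Let $p_t$ approximately minimize $\mathbb E|p(x)-y|^2$ over $\mathcal C_t=\{\Theta\Phi_t:\|\Theta\|_F\le B\}$.
3. Obtain $\hat p_t(x)$ by projecting $p_t(x)$ onto the ball of radius $R$ and rounding to $\mathcal N$.

Output $p_r$.

**Theorem 1.** *Under Concept 1, for every $\alpha>0$, $r\ge1$ and $\varepsilon\in(0,1)$, Algorithm 1 satisfies*

$$\|p_r-\mathcal H\|\le\sqrt{\rho_r(\alpha)}+\varepsilon+2r\sqrt{\mathsf{OPT}}$$

*in each of the following implementations.*

*(a) Step 2 uses projected SGD, with $O(r^7Y^2B^2/\varepsilon^4)$ samples in total. The bound holds with probability at least 0.99.*

*(b) Step 2 uses one round of statistical queries. This gives an $(r,N)$-learner with $N=O_{k,r,Y,\varepsilon}(d^2+dC_{\mathcal F}^2)$. The hidden factor is polynomial in $1/\varepsilon$ for fixed $k,r,Y$.*

## 6.1 Proof Overview

Every $\mathcal C_t$ contains $\nu\mathcal F+g$ for $\nu\in[0,1]$ and any function $g$ of the earlier rounded fits that is bounded by $R$. It therefore suffices that those fits approximately determine $\mathcal H-\nu\mathcal F$ for some $\nu$. The learner never has to identify $g$, which may depend on $\mathcal G$.

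If $u=\nu\mathcal F+g$ is such a comparator, the projection of $\mathcal H$ onto $\mathcal C_t$ lies in the ball with diameter $[\mathcal H,u]$. Thus $2p_t-g$ estimates $\mathcal H+\nu\mathcal F$. A quadratic identity then shows that this sum determines $\mathcal H-\nu'\mathcal F$ through a contraction, with a small modification when $\nu'$ reaches zero.

The comparators in effect follow a Peaceman–Rachford iteration [16] with varying step sizes. Certifying a rate by a quadratic identity, and reading a worst case from its equality conditions, follows the performance-estimation approach [9].

# 7 Overview of Theorems 2, 3 and 4

Call an instance of Concept 1 *Boolean* if $x\in\{\pm1\}^d$, $\psi(x)=x/\sqrt d$, $C_{\mathcal F}=\sqrt d$, $Y=k$ and $\mathsf{OPT}=0$. A learner *suffers risk $\rho$* if, for some Boolean instance and some valid oracle, its risk is at least $\rho$ with probability at least 0.49.

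**Theorem 2** (restated). *For every $\alpha>0$, $r\ge1$ and $\varepsilon>0$, there are $c>0$ and $k_0$ such that the following holds for every $k\ge k_0$, all sufficiently large $d$, and $N=\lfloor d^{ck}\rfloor$.*

*(a) Every $(r,N)$-learner suffers risk $\rho_r(\alpha)-\varepsilon$.*

*(b) If $\alpha>1$, every $(N,N)$-learner suffers risk $\alpha^2-1-\varepsilon$.*

**Theorem 3** (restated). *Let $k=1$. For every $C\ge1$ there is $c>0$ such that, for all $r\ge1$, $d\ge d_0(C,r)$ and $\alpha\in(0,1]$, every $(r,d^C)$-learner suffers risk $(c\alpha)^{2r}$.*

Both theorems use noisy labels. They also hold for noiseless labels $y=\mathcal H(x)$ if queries have the form $\varphi_0(x)+\sum_j\varphi_j(x)y_j$ with all $|\varphi_j|\le1$. Up to scaling, these are the queries made by least squares and by gradients of the square loss.

**Theorem 4** (restated). *Under Concept 1, suppose $\alpha\le1$, $\mathsf{OPT}=0$, and the distribution of $x$ is known. For every $\varepsilon\in(0,1)$, some $(2,N)$-learner with $N=O_{k,Y,\varepsilon}(d+C_{\mathcal F}\sqrt d)$ has risk at most $\varepsilon$.*

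**Proof Overview.** The hard signal $\mathcal F$ reads $r$ groups of input coordinates at unknown locations. Group $t$ enters the target together with a mask that cancels its correlation with the label. The mask is a high-degree function of the earlier groups, so group $t$ stays invisible until group $t-1$ has been located. The masking idea comes from masked parities [13], and the chain resembles those of black-box optimization [17]. The concealment is by moment matching, as in [8].

The difficulty is to produce the masks with a 1-Lipschitz $\mathcal G$ while losing nothing in the constant. We first build a small random process that makes every step of the upper bound tight, but is Lipschitz only *on average*. We then couple many copies of it through a random tree code (cf. [20]). This makes the Lipschitz inequality hold for every pair of outcomes while preserving all low-degree moments.

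For Theorem 4, the correlations of $y$ with $\psi(x)$ determine the target once $\mathcal G$ and the input distribution are given, as in Chow-parameter reconstruction [18] (see also [7]). One round therefore leaves one candidate for each $\mathcal G$ in a finite net, and a second round selects among them.

# Appendix: Complete Proofs

Appendix A analyzes the recursion (4.1). Appendix B proves Theorem 1, Appendix C proves Theorems 2 and 3, and Appendix D proves Theorem 4.

# A The Recursion

For vectors $f,h$ of equal dimension, let

$$Q(f,h)=|h-f|^2-\alpha^2|f|^2.$$

Writing $\Delta$ for the difference between the values at two inputs, the Lipschitz condition on $\mathcal G$ reads $Q(\Delta\mathcal F,\Delta\mathcal H)\le0$.

**Lemma A.1.** *For every $t$ there are $\lambda_t\in[0,1]$ and $\mu_t\ge0$ such that $\rho_{t+1}=\lambda_t\rho_t+\mu_t$ and, for all $f,h$,*

$$|h-\nu_{t+1}f|^2=\lambda_t|h+\nu_tf|^2+\mu_t|f|^2+(1-\lambda_t)\,Q(f,h).\tag{A.1}$$

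*If $\nu_{t+1}>0$, then $\lambda_t=\alpha^2/(1+\nu_t)^2<1$ and $\mu_t=0$.*

*Proof.* Write $\nu=\nu_t\in[0,1]$, and take

$$(\lambda_t,\mu_t)=\begin{cases}\Big(\dfrac{\alpha^2}{(1+\nu)^2},\;0\Big)&\text{if }\alpha^2<1+\nu,\\[2mm] \Big(\dfrac1{1+\nu},\;\dfrac{\nu(\alpha^2-1-\nu)}{1+\nu}\Big)&\text{otherwise.}\end{cases}$$

In both cases substitution gives

$$\nu_{t+1}=1-\lambda_t(1+\nu),\qquad \nu_{t+1}^2=\lambda_t\nu^2+\mu_t+(1-\lambda_t)(1-\alpha^2).$$

These equations match the coefficients of $\langle f,h\rangle$ and $|f|^2$ in (A.1), and the coefficients of $|h|^2$ are both 1. Adding $\alpha^2-1$ to the second equation gives the recursion for $\rho$. ∎

In particular $\rho_t\ge0$, and $\rho_r\le\alpha^{2r}$ when $\alpha\le1$.

**Lemma A.2.** *We have $\nu_r>0$ if and only if $\alpha\cos\frac\pi{2r}<1$. In that case $\rho_r=\alpha^2/U_{r-1}(1/\alpha)^2$. Otherwise $\rho_r=\alpha^2-1$.*

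*Proof.* Evaluate all polynomials at $1/\alpha$, and recall that

$$U_{t+1}=\tfrac2\alpha U_t-U_{t-1},\qquad U_t=\tfrac1\alpha U_{t-1}+T_t.$$

As long as $T_1,\dots,T_t>0$, induction gives $U_0,\dots,U_t>0$ and

$$1+\nu_t=\frac{\alpha U_t}{U_{t-1}},\qquad 1-\frac{\alpha^2}{1+\nu_t}=\frac{\alpha T_{t+1}}{U_t}.$$

If some $\nu_t$ is zero, then $\alpha\ge1$ and all later ones are zero. Hence $\nu_r>0$ exactly when $T_1,\dots,T_r>0$, which is equivalent to $1/\alpha>\cos\frac\pi{2r}$. In that case $\lambda_t=U_{t-1}^2/U_t^2$ for $t<r$, and $\rho_r=\alpha^2\prod_{t<r}\lambda_t$ telescopes. ∎

# B Theorem 1 Proof Details

## B.1 Solving One Shot

Let $p_t^\circ$ be the $L^2$ projection of $\mathbb E[y\mid x]$ onto the closed convex set $\mathcal C_t$. We show that both implementations give

$$\|p_t-p_t^\circ\|\le\delta\qquad\text{for all }t\le r.\tag{B.1}$$

Let $J(\Theta)=\frac12\mathbb E|\Theta\Phi_t(x)-y|^2$, and let $J^\circ\le Y^2/2$ be its minimum over $\|\Theta\|_F\le B$. First-order optimality gives $\|\Theta\Phi_t-p_t^\circ\|^2\le2(J(\Theta)-J^\circ)$ for feasible $\Theta$.

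**Samples.** Run projected SGD from zero on $M=\lceil(600rBY/\delta^2)^2\rceil$ fresh samples, with step size $\gamma=B/(Y\sqrt M)\le1/4$. Since $|\Phi_t|^2\le2$, the expected squared norm of a stochastic gradient is at most $4J(\Theta)$. Telescoping the squared distance to a minimizer gives

$$(2\gamma-4\gamma^2)\sum_{i<M}\big(\mathbb EJ(\Theta_i)-J^\circ\big)\le B^2+2\gamma^2MY^2.$$

The averaged iterate therefore has expected excess at most $3BY/\sqrt M$. This gives $\mathbb E\|p_t-p_t^\circ\|^2\le\delta^2/(100r)$, conditionally on the earlier shots. Markov's inequality and a union bound prove (B.1) with probability 0.99.

**Queries.** Let $d'\le d+|\mathcal N|^{r-1}$ be the dimension of $\Phi_t$. In one round, query all entries of $\mathbb E[\Phi_t\Phi_t^\top]$ and $\mathbb E[y\Phi_t^\top]/Y$. Up to an additive constant, this determines $J$ uniformly on the ball with error at most $(B^2d'+BY\sqrt{kd'})/N$. For the stated $N$ this is at most $\delta^2/4$. Minimizing the estimate then gives (B.1).

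## B.2 Proof of Theorem 1

Let $\zeta=\sqrt{\mathsf{OPT}}$ and $\eta=2\delta+\zeta$. Let $p_t^*$ be the projection of $\mathcal H$ onto $\mathcal C_t$. Projections are nonexpansive, so (B.1) gives $\|p_t-p_t^*\|\le\delta+\zeta$.

We claim that for each $t\le r$ there is a function $g_t$ of $(\hat p_1,\dots,\hat p_{t-1})$ with $|g_t|\le R$ and

$$e_t:=\|\mathcal H-\nu_t\mathcal F-g_t\|\le\sqrt{\rho_t}+2(t-1)\eta.\tag{B.2}$$

By the choice of $B$, the function $u_t=\nu_t\mathcal F+g_t$ then lies in $\mathcal C_t$. The theorem follows from the claim, because

$$\|p_r-\mathcal H\|\le e_r+\delta+\zeta\le\sqrt{\rho_r}+2r\eta=\sqrt{\rho_r}+\varepsilon+2r\zeta.$$

**Base case.** We have $|\mathcal H-\mathcal F-\alpha\mathcal G(0)|\le\alpha$ and $|\mathcal H-\mathcal F|\le R$. So we may take $g_1$ to be the projection of $\alpha\mathcal G(0)$ onto the ball of radius $R$.

**From a difference to a sum.** Since $u_t\in\mathcal C_t$, we have $\mathbb E\langle\mathcal H-p_t^*,u_t-p_t^*\rangle\le0$. Therefore

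$$\|\mathcal H+u_t-2p_t^*\|^2=\|\mathcal H-u_t\|^2+4\,\mathbb E\langle\mathcal H-p_t^*,u_t-p_t^*\rangle\le e_t^2.$$

The midpoint $(\mathcal H+u_t)/2$ takes values in the ball of radius $R$. Projecting $p_t(x)$ onto that ball cannot increase its distance to the midpoint, and rounding adds at most $\delta$. Thus $w_t=2\hat p_t-g_t$ satisfies

$$\|\mathcal H+\nu_t\mathcal F-w_t\|=\|\mathcal H+u_t-2\hat p_t\|\le e_t+2\eta.$$

**From a sum to the next difference.** Apply (A.1) to $(\Delta\mathcal F,\Delta\mathcal H)$ and use $Q\le0$. It shows that the assignment

$$\Big(\sqrt{\lambda_t}\,\big(\mathcal H(x)+\nu_t\mathcal F(x)\big),\ \sqrt{\mu_t}\,\mathcal F(x)\Big)\ \longmapsto\ \mathcal H(x)-\nu_{t+1}\mathcal F(x)$$

is well defined and 1-Lipschitz. Its values lie in the ball of radius $R$. By Kirszbraun's theorem followed by projection, it extends to a 1-Lipschitz map $\Psi$ from $\mathbb R^{2k}$ into that ball.

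Set $g_{t+1}=\Psi(\sqrt{\lambda_t}\,w_t,0)$, which is a function of $\hat p_1,\dots,\hat p_t$. Using $\|\mathcal F\|\le1$ and $\lambda_t\le1$,

$$e_{t+1}\le\sqrt{\lambda_t(e_t+2\eta)^2+\mu_t}\le\sqrt{\lambda_t\rho_t+\mu_t}+2t\eta=\sqrt{\rho_{t+1}}+2t\eta.$$

This proves (B.2). ∎

# C Theorem 2 and Theorem 3 Proof Details

## C.1 Hiding a Chain

Let $X\in\{\pm1\}^{r\times n}$ be a random array. For $I\subseteq[r]\times[n]$, write $X_I=\prod_{(t,i)\in I}X_{t,i}$.

**Definition C.1.** An *$L$-hidden chain* consists of $X$ and $\mathbb R^k$-valued functions $F$ and $H^\sigma=H^0+\sigma Z$ of $X$, for $\sigma=\pm1$, with the following properties on the support of $X$.

- **(H0)** $F$ is linear, its matrix has Frobenius norm at most 1, and $|F|\le1$. All coordinates of $H^\sigma$ lie in $[-1,1]$. For each $\sigma$, every two outcomes satisfy $Q(\Delta F,\Delta H^\sigma)\le0$.
- **(H1)** For every $t\in[r]$, if $I$ meets a row of index greater than $t$ and has at most $L$ elements in rows $t,\dots,r$, then $\mathbb EX_I=0$ and $\mathbb E[X_IH^0]=0$.
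- **(H2)** If $I$ has at most $L$ elements in row $r$, then $\mathbb E[X_IZ]=0$.

**Lemma C.2.** *Given an $L$-hidden chain, let $d\ge d_0(r,n,k,L)$ and $N\le d^{L/7}$. Then every $(r,N)$-learner suffers risk $\mathbb E|Z|^2$. If moreover $r=1$, $H^0=0$, and $\mathbb EX_I=0$ for $0<|I|\le L$, then so does every $(N,N)$-learner.*

*Proof.* **The instances.** Let $D=\lfloor d/(rn)\rfloor$, and assign to the pairs $(t,i)$ disjoint sets of $D$ input coordinates. Choose $S(t,i)$ uniformly from the corresponding set, independently for each pair. Write $S_t$ for the choices in row $t$, and choose $\sigma$ uniformly.

Given $S$, put $x_{S(t,i)}=X_{t,i}$ and fill the other coordinates with independent uniform signs. Let $\mathcal F=F$ and $\mathcal H=H^\sigma$. By (H0) and Kirszbraun's theorem, $\mathcal H=\mathcal F+\alpha\mathcal G(\mathcal F)$ for a 1-Lipschitz $\mathcal G$. Given $x$, let

$$y=\pm k\,\mathbf e_j\quad\text{with probability}\quad\frac{1\pm\mathcal H_j(x)}{2k},\qquad j\in[k].$$

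Then $\mathbb E[y\mid x]=\mathcal H(x)$, so this is a Boolean instance.

**The oracle.** As in [5], any query satisfies $\mathbb E[\varphi\mid x]=\varphi_0(x)+\sum_{j=1}^k\varphi_j(x)\mathcal H_j(x)$. Here $|\varphi_j|\le1$, and the $\varphi_j$ do not depend on the instance. This is the only property of the labels that we use, so the proof also covers the noiseless variant in Section 7.

Set $H_0^\sigma=H_0^0=1$ and $Z_0=0$. Expanding each $\varphi_j$ in the Fourier basis of the cube gives

$$\mathbb E\varphi=\sum_{j=0}^k\ \sum_{I\subseteq[r]\times[n]}\widehat\varphi_j(S(I))\,\mathbb E[X_IH_j^\sigma].\tag{C.1}$$

Consider the *ideal run*, in which every query of round $t$ receives the answer

$$\sum_{j=0}^k\ \sum_{I\subseteq[t]\times[n]}\widehat\varphi_j(S(I))\,\mathbb E[X_IH_j^0].\tag{C.2}$$

In this run the queries of round $t$ depend only on $S_1,\dots,S_{t-1}$ and the learner's coins. Nothing depends on $\sigma$.

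In the difference between (C.1) and (C.2), each $\widehat\varphi_j(S(I))$ has a multiplier of magnitude at most 1. By (H1) and (H2), the multiplier vanishes unless $I$ has more than $L$ elements in rows $t,\dots,r$. For such $I$, given $S_1,\dots,S_{t-1}$ and the coins, $S(I)$ is uniform over at least $D^L$ distinct sets. Parseval's identity and Cauchy–Schwarz give $\mathbb E_S|\widehat\varphi_j(S(I))|\le D^{-L/2}$.

By Markov's inequality, the probability that some ideal answer errs by more than $1/N$, for either sign $\sigma$, is at most

$$2rN^2(k+1)2^{rn}D^{-L/2}=o(1)\qquad(d\to\infty).$$

Let the real oracle return (C.2) when that answer is valid, and the exact expectation otherwise. With probability $1-o(1)$, the real run equals the ideal run.

**The risk.** The distribution of $x$ does not depend on $\sigma$, and neither does the ideal output $p$. Moreover,

$$\|p-H^{+1}\|^2+\|p-H^{-1}\|^2\ge2\,\mathbb E|Z|^2.$$

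So the risk is at least $\mathbb E|Z|^2$ with probability at least $1/2-o(1)$. Averaging fixes a suitable pair $(S,\sigma)$.

For the last assertion, let the ideal answer always be $\widehat\varphi_0(\varnothing)$. All queries are then independent of $S$, and only sets with $|I|>L$ contribute to the error. There are at most $N^2$ queries, so the failure probability is at most $2N^3(k+1)2^nD^{-L/2}=o(1)$. ∎

## C.2 Masks and Codes

Our chains are built from arrays of signs $\xi$ and masks $m$, through

$$X_{t,i}=m_{t-1,i}\,\xi_{t,i},\qquad m_{0,i}=1.\tag{C.3}$$

**Lemma C.3.** *Suppose that for every $t$, conditionally on the earlier rows, the bits $\xi_{t,i},m_{t,i}$ in any $L+1$ columns are mutually independent, with $\mathbb E\xi_{t,i}=\kappa_t$ and $\mathbb Em_{t,i}=0$. Assume $\kappa_t\ne0$ for $t\ge2$. Suppose each coordinate of $H^0$ is a linear combination of the variables*

$$X_{1,i}\qquad\text{and}\qquad X_{s,i}-m_{s-1,i}/\kappa_s\quad(2\le s\le r),$$

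*and each coordinate of $Z$ is a linear combination of the $m_{r,i}$. Then (H1) and (H2) hold.*

*Proof.* For (H1), let $V$ be 1 or one of the displayed variables, and condition on the rows before $t$. The factors of $X_IV$ that remain random involve at most $L+1$ columns. Applying the hypothesis row by row, all bits in these columns and in rows $t,\dots,r$ are independent.

Each factor is a function of one pair $(m_{s-1,i},\xi_{s,i})$, so the expectation is a product over such pairs. Take $(s,i)\in I$ with $s>t$. Its pair contributes either

$$\mathbb EX_{s,i}=0\qquad\text{or}\qquad\mathbb E\big[X_{s,i}(X_{s,i}-m_{s-1,i}/\kappa_s)\big]=1-\mathbb E\xi_{s,i}/\kappa_s=0.$$

For (H2), condition on the rows before $r$. Then $m_{r,i}$ has mean zero and is independent of $X_I$. ∎

Let $\mathbb F$ be a finite field. Call $(\omega,\omega')\in\mathbb F^r\times\mathbb F^r$ a *$t$-fork* if $\omega$ is uniform and $\omega'$ is obtained by resampling entries $t,\dots,r$ independently.

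**Lemma C.4.** *Let $P:\mathbb F^r\times\mathbb F^r\to\mathbb R$ have negative expectation on a $t$-fork for every $t\in[r]$. There is $c_0>0$ such that, for all large $n$, some random array $\omega\in\mathbb F^{r\times n}$ has the following properties.*

*(a) Given the earlier rows, any $\lfloor c_0n\rfloor+1$ entries of a row are independent and uniform.*

*(b) Any two distinct outcomes satisfy $\sum_{i=1}^nP(\omega_{\cdot,i},\omega'_{\cdot,i})<0$.*

*Proof.* Let $q=|\mathbb F|$ and $\ell=\lfloor\gamma n\rfloor$ for a small $\gamma>0$. Draw $A_t\in\mathbb F^{n\times t\ell}$ and $v_t\in\mathbb F^n$ uniformly and independently. For a seed $u=(u_1,\dots,u_r)\in(\mathbb F^\ell)^r$, let row $t$ of $\omega(u)$ be $A_t(u_1,\dots,u_t)+v_t$.

Fix two seeds that first differ in block $t$. Over the choice of the $A_s$ and $v_s$, their $n$ pairs of columns are independent $t$-forks. By Hoeffding's inequality, the sum in (b) is nonnegative with probability at most $e^{-c_1n}$, where $c_1>0$ depends only on $P$. For small $\gamma$, a union bound over at most $q^{2r\ell}$ pairs proves (b) with probability $1-o(1)$.

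Let $L=\lfloor c_0n\rfloor$, and let $A_t'$ be the block of $A_t$ acting on $u_t$. The probability that some $A'_t$ has $L+1$ linearly dependent rows is at most $r\binom n{L+1}q^{L+1-\ell}$. This is $o(1)$ when $c_0$ is small compared with $\gamma$.

Fix matrices and shifts for which both good events hold, and draw $u$ uniformly. Given $u_1,\dots,u_{t-1}$, any $L+1$ entries of row $t$ are jointly uniform. This implies (a). ∎

## C.3 The Extremal Column

Consider one column with independent bits $\xi_t,m_t$ of means $\kappa_t$ and $0$, and put $X_t=m_{t-1}\xi_t$ with $m_0=1$. Define $f,h\in\mathbb R^{r+1}$ by

$$\begin{aligned}f&=(\beta_1X_1,\ \dots,\ \beta_rX_r,\ 0),\\ h_1&=\beta_1X_1,\qquad h_t=\nu_t\beta_t\big(X_t-m_{t-1}/\kappa_t\big)\ \ (2\le t\le r),\qquad h_{r+1}=\sigma\tau m_r.\end{aligned}\tag{C.4}$$

**Lemma C.5.** *Suppose $\nu_r>0$. There are $\beta_t>0$ with $\sum_t\beta_t^2=1$, means $\kappa_1=0$ and $\kappa_2,\dots,\kappa_r\in(0,1)$, and $\tau=\sqrt{\rho_r}$, with the following property. For every $t\in[r]$, resampling the bits of rows $t,\dots,r$ gives $\mathbb EQ(\Delta f,\Delta h)=0$ and $\mathbb E|\Delta f|^2>0$.*

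*Proof.* For $t<r$, Lemma A.1 gives $\lambda_t<1$. Hence

$$Q(1,-\nu_t)=(1+\nu_t)^2-\alpha^2>0,\qquad Q(1,\nu_{t+1})=\alpha^2(\lambda_t-1)<0.$$

Also $Q(1,\nu_1)=-\alpha^2<0$. Starting from any $a_1>0$, we can therefore solve in turn for positive $b_1,a_2,\dots,b_{r-1},a_r,\tau$ in the equations

$$a_t^2Q(1,\nu_t)+b_t^2Q(1,-\nu_t)=0,\qquad \nu_{t+1}a_{t+1}^2=\nu_tb_t^2\qquad(t<r),\tag{C.5}$$

$$a_r^2Q(1,\nu_r)+\tau^2=0.\tag{C.6}$$

Rescale all of them so that $\sum a_t^2+\sum b_t^2=1$.

**Realizing the coefficients.** Put $b_0=0$, $\beta_t^2=a_t^2+b_{t-1}^2$ and $\kappa_t=b_{t-1}/\beta_t$. Define

$$z_t=\frac{m_{t-1}(\xi_t-\kappa_t)}{\sqrt{1-\kappa_t^2}}.$$

For $t\ge2$, the second equation of (C.5) says $(\nu_t+\nu_{t-1})\kappa_t=\nu_t/\kappa_t$. So for $t\le r$ we can rewrite (C.4) as

$$f_t=a_tz_t+b_{t-1}m_{t-1},\qquad h_t=\nu_ta_tz_t-\nu_{t-1}b_{t-1}m_{t-1},$$

where the terms with $b_0$ are absent.

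Thus $z_t$ enters one coordinate of $(f,h)$ with coefficient pair $(a_t,\nu_ta_t)$. The mask $m_t$ enters one coordinate with pair $(b_t,-\nu_tb_t)$ if $t<r$, and with pair $(0,\sigma\tau)$ if $t=r$. Write $\sum_{\ge t}$ for a sum over the pairs $(u,v)$ belonging to $z_s,m_s$ with $s\ge t$. Equations (C.5) and (C.6) give

$$\sum_{\ge t}Q(u,v)=0,\qquad\sum_{\ge t}uv=\nu_ta_t^2.\tag{C.7}$$

Now resample rows $t,\dots,r$. The variables $z_s,m_s$ with $s<t$ do not change. Those with $s\ge t$, together with their resampled copies, are orthonormal. Therefore

$$\mathbb EQ(\Delta f,\Delta h)=2\sum_{\ge t}Q(u,v)=0,\qquad\mathbb E|\Delta f|^2\ge2a_t^2>0.$$

**The value of $\tau$.** Let $E_t=\sum_{\ge t}(v-\nu_tu)^2$, so that $E_r=\tau^2$. By (C.7) and the normalization, $E_1=\alpha^2$. For $t<r$ we have $\sum_{\ge t+1}uv=\nu_tb_t^2$, and hence

$$E_t=4\nu_t^2b_t^2+\sum_{\ge t+1}(v-\nu_tu)^2=\sum_{\ge t+1}(v+\nu_tu)^2.$$

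Summing (A.1) over these last pairs and using (C.7) gives $E_{t+1}=\lambda_tE_t$. So $E_t=\rho_t$ for all $t\le r$. ∎

## C.4 Proof of Theorem 2

**Part (a) when $\nu_r>0$.** The function $\rho_r$ is continuous by (4.1). Choose $0<\alpha'<\alpha$ with $\rho_r(\alpha')\ge\rho_r(\alpha)-\varepsilon$. By Lemma A.2, Lemma C.5 applies at $\alpha'$. Take the column it provides, including the values $\nu_t$ at $\alpha'$. With $Q$ defined at the original $\alpha$, each of the $r$ resamplings satisfies

$$\mathbb EQ(\Delta f,\Delta h)=(\alpha'^2-\alpha^2)\,\mathbb E|\Delta f|^2<0.$$

Replace $\kappa_2,\dots,\kappa_r$ by nearby dyadic rationals, both in (C.4) and in the law of $\xi$. These strict inequalities persist by continuity. Each pair $(\xi_t,m_t)$ can now be generated from one uniform element of a field $\mathbb F$ of characteristic two.

Apply Lemma C.4 with $P=Q(\Delta f,\Delta h)$, which does not depend on $\sigma$. Take $n=\lfloor k/(r+1)\rfloor$ and $L=\lfloor c_0n\rfloor$. Define $X$ by (C.3), and let

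$$F=n^{-1/2}\big(f(\omega_{\cdot,i})\big)_{i\le n},\qquad H^\sigma=n^{-1/2}\big(h(\omega_{\cdot,i})\big)_{i\le n},$$

padded with zeros to dimension $k$.

The map $F$ is linear in $X$, its matrix has Frobenius norm 1, and $|F|=1$. For large $k$, all coordinates of $H^\sigma$ lie in $[-1,1]$. Lemma C.4(b) gives $Q(\Delta F,\Delta H^\sigma)\le0$ for all pairs of outcomes. In particular $H^\sigma$ is a function of $F$, and hence of $X$. This proves (H0). Lemma C.4(a) and Lemma C.3 give (H1) and (H2). Finally,

$$\mathbb E|Z|^2=\tau^2=\rho_r(\alpha')\ge\rho_r(\alpha)-\varepsilon.$$

Since $L=\Omega(k)$, Lemma C.2 completes this case.

**Part (b).** Choose $\tau>0$ with $\alpha^2-1-\varepsilon\le\tau^2<\alpha^2-1$. Use a single row with $\kappa_1=0$, and take

$$f=(X_1,0),\qquad h=(0,\sigma\tau m_1).$$

Resampling gives $\mathbb EQ(\Delta f,\Delta h)=2(1+\tau^2-\alpha^2)<0$. The same use of Lemmas C.4 and C.3 yields an $\Omega(k)$-hidden chain. It has $H^0=0$, $\mathbb E|Z|^2=\tau^2$, and $\mathbb EX_I=0$ for $0<|I|\le L$. The last assertion of Lemma C.2 applies.

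**Part (a) when $\nu_r=0$.** Here $\alpha>1$ and $\rho_r=\alpha^2-1$. The claim follows from part (b) once $N\ge r$. ∎

## C.5 Proof of Theorem 3

Let $L=\lceil7C\rceil$. A uniform element of $\mathbb F_8$ generates independent signs $\xi,m$ with means $1/2$ and $0$. Apply Lemma C.4 with one row and $P=\frac14-\mathbb 1[\xi\ne\xi']$, whose mean is $-1/8$. For some $n=n(L)$ we obtain a random row $(\xi_i,m_i)_{i\le n}$ in which any $L+1$ columns have the product law. Distinct outcomes have distinct vectors $\xi$, so $m$ is a function of $\xi$.

Take $r$ independent copies of this row and define $X$ by (C.3). For $v\in\{\pm1\}^n$, let $\langle v\rangle=\sum_i2^{-i}v_i$. These numbers lie in $[-1,1]$, and distinct vectors give values at least $2^{1-n}$ apart. With $\theta=\alpha2^{-n-4}$, set

$$F=\frac14\sum_{t=1}^r\theta^{t-1}\langle X_t\rangle,\qquad H^\sigma=F-\frac12\sum_{t=1}^{r-1}\theta^t\langle m_t\rangle+\frac\sigma2\,\theta^rm_{r,1}.$$

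Lemma C.3 with $\kappa_t=1/2$ gives (H1) and (H2). The norm bounds in (H0) follow by summing geometric series.

For the Lipschitz condition, suppose two outcomes first differ in row $t$. Their vectors $\xi_t$ differ and their masks $m_{t-1}$ agree, so their rows $X_t$ differ. Hence

$$|\Delta F|\ge\tfrac14\theta^{t-1}(2^{1-n}-4\theta)\ge2^{-n-2}\theta^{t-1},\qquad|\Delta H^\sigma-\Delta F|\le2\theta^t\le\alpha|\Delta F|.$$

Lemma C.2 now gives risk $\theta^{2r}/4\ge(2^{-n-5}\alpha)^{2r}$. Its threshold on $d$ does not depend on $\alpha$. ∎

# D Theorem 4 Proof Details

Let $\delta=\varepsilon/29$. Since the input distribution is known, so are the set and the seminorm

$$\mathcal W=\{\mathbf W:\ \|\mathbf W\|_F\le C_{\mathcal F},\ |\mathbf W\psi(x)|\le1\text{ a.s.}\},\qquad\|M\|_*=\sup_{\mathbf W\in\mathcal W}\langle M,\mathbf W\rangle.$$

On the unit ball, $\alpha\mathcal G$ is 1-Lipschitz and bounded by $Y+3$. The set of all such maps contains a $\delta$-net in the supremum norm whose size depends only on $k,Y,\delta$. For $\Gamma$ in this net and $\mathbf W\in\mathcal W$, write $H_{\mathbf W,\Gamma}=\mathbf W\psi+\Gamma(\mathbf W\psi)$.

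**Round 1.** Estimate $\mathbb E[y\psi^\top]$ by a matrix $\widehat M$ with Frobenius error at most $\delta/C_{\mathcal F}$. For each $\Gamma$, choose if possible some $\mathbf W_\Gamma\in\mathcal W$ with

$$\big\|\widehat M-\mathbb E[H_{\mathbf W_\Gamma,\Gamma}\,\psi^\top]\big\|_*\le2\delta,$$

and keep $H_{\mathbf W_\Gamma,\Gamma}$ as a candidate.

Consider a net element $\Gamma$ within $\delta$ of $\alpha\mathcal G$. The matrix $\mathbf W^*$ satisfies the condition, so $\mathbf W_\Gamma$ exists. Put $f=(\mathbf W_\Gamma-\mathbf W^*)\psi$ and $h=H_{\mathbf W_\Gamma,\Gamma}-H_{\mathbf W^*,\Gamma}$. Then $\|\mathbb E[h\psi^\top]\|_*\le4\delta$, so $\mathbb E\langle h,f\rangle\le8\delta$.

Since $\Gamma$ is 1-Lipschitz, $|h-f|\le|f|$, which is equivalent to $|h|^2\le2\langle h,f\rangle$. Hence $\|h\|^2\le16\delta$, and this candidate has risk at most $(4\sqrt\delta+\delta)^2\le25\delta$.

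**Round 2.** For each candidate $p$, estimate $\mathbb E\langle y,p(x)\rangle$ to within $\delta$. Output the candidate with the smallest estimate of $\|p\|^2-2\,\mathbb E\langle y,p(x)\rangle$. This quantity differs from the risk by the constant $\|\mathcal H\|^2$. The output therefore has risk at most $25\delta+4\delta=\varepsilon$. ∎
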